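\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hW}{\widehat W}
\newcommand{\hZ}{\widehat Z}
\newcommand{\fo}{\mathring f}
\newcommand{\To}{\mathring\Theta}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{Training Integrable Parameterizations with General Activation Functions: One Large Step or Two}
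\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network of width $m$ whose weights have standard deviation $1/m$, called an \emph{integrable parameterization}, starts at a stationary point as $m\to\infty$. Hajjar, Chizat and Giraud proved that one gradient step with large learning rates escapes this point, for a class of homogeneous activations of degree at least two. They left open the case of the activations used in practice.

We show that with five hidden layers or more, their method induces learning if and only if the leading homogeneous part of the activation at zero is not odd. It therefore succeeds for ReLU and leaky ReLU. For tanh, GeLU and ELU it fails, contrary to what was expected: the large step lands on a second stationary point. We then prove that the same learning rates, spread over two steps, induce learning for all these activations and at every depth. Finally, we identify the limit dynamics. The known equivalence with a modified maximal update parameterization extends to every degree greater than one, and is false for ReLU.
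\end{abstract}

\section{Introduction}

How a wide network learns depends on how its initial weights and learning rates scale with the width $m$. With one hidden layer, output weights of order $1/m$ lead to the mean-field limit, in which features are learned \citep{mei,cb}. Using this scale in every layer but the first gives the \emph{integrable parameterizations} (IPs). With centered i.i.d.\ weights and the usual mean-field learning rates, deep IPs do not learn in the limit, because their forward and backward passes vanish.

\citet{hcg} proposed to use learning rates that are larger by a power of $m$, for the first step only. They called this model IP-LLR and proved two theorems about it.\footnote{Statement numbers refer to the arXiv version of their paper.} Their Theorem~4.1 says that the output has a non-zero finite limit after one step and a finite limit after two. It assumes that the activation $\sigma$ is non-negative, positively homogeneous of degree $p\ge2$, and larger on the positive half-line than on the negative one. Their Theorem~4.2 says that, for $p\ge2$, IP-LLR has the same limit as the maximal update parameterization $\mu$P \citep{yh} with the initial intermediate weights deleted after the first step.

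Neither theorem covers ReLU, GeLU, ELU or tanh, the four activations in their experiments, and their conclusion poses the extension as an open problem. Their Remark~4.2 suggests that the first theorem carries over to smooth activations with $\sigma(0)=0$ and $\sigma'(0)\neq0$, by linearizing $\sigma$ at zero.

The linearization does give the correct size of the first update. We show, however, that the resulting weight matrices are of order one but transmit no signal: what one layer produces lies in the kernel of the next. This happens exactly when the leading homogeneous part of $\sigma$ at zero, which we call its \emph{tangent}, is an odd function.

\subsection{Contributions}

Our results cover homogeneous activations of any degree $p>1$, and Lipschitz activations that vanish at zero and may have a kink there (Assumption~\ref{as:act}).
\begin{itemize}
\item Theorem~\ref{th:one} replaces the sufficient condition of \citet{hcg} by a necessary and sufficient one. With at least five hidden layers, IP-LLR can learn in the limit if and only if the tangent is not odd. The depth five cannot be lowered. For tanh, GeLU and ELU with seven hidden layers or more, the failure lasts for a number of steps polynomial in $m$ (Proposition~\ref{pr:plateau}).
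\item Theorem~\ref{th:two} obtains non-trivial and stable learning for \emph{every} activation in the class and every depth. The output layer takes its large step first, and the intermediate layers take theirs one step later.
\item Theorem~\ref{th:limit} gives the limit of both schedules, with mini-batches, at all times for $C^1$ activations. It extends the equivalence with modified $\mu$P from $p\ge2$ to $p>1$, and gives its counterpart for non-homogeneous activations. Proposition~\ref{pr:relu} shows that the equivalence fails for ReLU and computes the gap.
\end{itemize}

\subsection{Related Work}

The closest work is \citet{hcg}. We take from it the model, the values of the large learning rates, the rescaling of the first passes, the idea of linearizing at zero, and the fact that products with the initial matrices vanish later on.

The degeneracy of deep mean-field networks under i.i.d.\ initialization is studied by \citet{araujo}, \citet{golikov} and \citet{np}. \citet{np} and \citet{fang} avoid it through correlated initializations; here the correlations are created by gradient steps. In $\mu$P the initial matrices keep carrying the signal, so our obstruction does not arise; see \citet{ccff} for linear networks and \citet{chen} for smooth activations. Escape times from the saddle created by a small initialization are studied by \citet{rawal}. Our plateau occurs at a different point, where every layer has norm of order one.

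A single large step is a standard device in the theory of two-layer networks \citep{ba}. Training the output layer before the others is used in fine-tuning, for other reasons \citep{kumar}. Our main external tool is the Master Theorem for Tensor Programs of \citet{yang}. As is usual in that framework, we compare the network with a program in which random scalars are replaced by their limits.

\subsection{Organisation of the Paper and Notations}

Section~\ref{se:setting} defines the models. Section~\ref{se:one} treats one large step, Section~\ref{se:two} treats two, and Section~\ref{se:limit} describes the limit dynamics. All proofs are in the Appendix.

We write $[i,j]=\{i,\dots,j\}$ for ranges of layers and times, and $\eps=m^{-1/2}$. For $u,v\in\R^m$, let
\[
\ip uv=\frac{u^\top v}m,\qquad u\otimes v=\frac{uv^\top}m,\qquad \|u\|_q^q=\frac1m\sum_j|u_j|^q,\qquad \|u\|=\|u\|_2,
\]
and let $u\odot v$ be the entrywise product. Thus $\|u\otimes v\|_\op=\|u\|\|v\|$. For square-integrable random variables, $D\otimes X$ is the operator $Y\mapsto\E[XY]D$. Unless stated otherwise, limits in $m$ hold almost surely over the initialization.

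\section{General Setting}\label{se:setting}

\subsection{Network and Data}

As in \citet[Section~4]{hcg}, the network has $L\ge2$ hidden layers of width $m$ and a bias in the first layer only. We absorb this bias by taking inputs $\xi\in\R^d\times\{1\}$. The weights are $W^1\in\R^{m\times(d+1)}$, $W^l\in\R^{m\times m}$ for $l\in[2,L]$, and $v\in\R^m$. The forward and backward passes are
\begin{align}
h^1&=W^1\xi,& x^l&=\sigma(h^l),& h^l&=W^lx^{l-1},\qquad f(\xi)=\ip v{x^L},\label{eq:fwd}\\
g^L&=v,& \delta^l&=g^l\odot\sigma'(h^l),& g^{l-1}&=(W^l)^\top\delta^l,\label{eq:bwd}
\end{align}
so that $\delta^l=m\nabla_{h^l}f$. A subscript $t$ refers to the network after $t$ steps.

A \emph{training routine} consists of a loss $\ell$, a base learning rate $\eta>0$, and mini-batches $B_0,B_1,\dots$ from a finite training set. It depends neither on $m$ nor on the initialization. For any function $F$ of the input, put
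\[
\Theta_t[F]=-\frac{\eta}{|B_t|}\sum_{(\xi,y)\in B_t}\partial_2\ell\big(y,f_t(\xi)\big)\,F(\xi).
\]
We write $\To_t$ for the same expression with $f_t$ replaced by its limit $\fo_t$. When $B_t$ is a single sample $(\xi_t,y_t)$, we have $\To_t[F]=\theta_tF(\xi_t)$ with $\theta_t=-\eta\,\partial_2\ell(y_t,\fo_t(\xi_t))$.

The next two assumptions are in force throughout.

\begin{assumption}[Loss]
For every $y$, the function $\ell(y,\cdot)$ is $C^1$.
\end{assumption}

\begin{assumption}[Activation]\label{as:act}
The function $\sigma$ is continuous, $\sigma(0)=0$, and one of the following holds.
\begin{itemize}
\item[(L)] $\sigma$ is $C^1$ on $\R\setminus\{0\}$ with bounded derivative, and the limits $\sigma'(0^+)$ and $\sigma'(0^-)$ exist and are not both zero. In this case we set $p=1$.
\item[(H)] $\sigma$ is non-zero and positively homogeneous of degree $p>1$.
\end{itemize}
\end{assumption}

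If $\sigma$ has a kink, $\sigma'(0)$ is any fixed number. For ReLU we take $\sigma'(0)=0$.

\begin{definition}[Tangent]
For $\lambda>0$ let $\sigma_\lambda(z)=\lambda^{-p}\sigma(\lambda z)$. The \emph{tangent} of $\sigma$ is
\[
\sigma_0(z)=\lim_{\lambda\downarrow0}\sigma_\lambda(z)=\alpha\max(z,0)^p+\beta\max(-z,0)^p,\qquad(\alpha,\beta)\ne(0,0).
\]
\end{definition}

In case (L), the tangent is odd exactly when $\sigma$ has no kink. It is then linear: $\sigma_0(z)=\kappa z$ with $\kappa=\sigma'(0)\neq0$. This is the case for tanh, GeLU, ELU and SiLU, although the last three are not odd functions. The tangents of ReLU, leaky ReLU, SELU and $\mathrm{ReLU}^p$ are not odd.

The kernel of the first layer is $K(\xi,\xi')=\E[\sigma(\omega^\top\xi)\sigma(\omega^\top\xi')]$, where $\omega\sim\mathcal N(0,I_{d+1})$. It is continuous and $K(\xi,\xi)>0$.

\subsection{Parameterizations}

Let $U^1,\dots,U^{L+1}$ be independent with i.i.d.\ standard Gaussian entries, and let $\hW^l=\eps U^l$ for $l\in[2,L]$. An IP starts from $W^1=U^1$, $W^l=\eps\hW^l$ and $v=U^{L+1}$. Step $t$ of stochastic gradient descent adds to these weights
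\begin{equation}\label{eq:sgd}
s_1(t)\,\Theta_t[\delta^1_t\xi^\top],\qquad s_l(t)\,\Theta_t[\delta^l_t\otimes x^{l-1}_t],\qquad s_{L+1}(t)\,\Theta_t[x^L_t],
\end{equation}
respectively. The usual mean-field learning rates are $s_l=1$. The large rates of \citet{hcg} are
\[
S_1=S_{L+1}=\Lambda:=m^{(p+p^2+\dots+p^{L-1})/2},\qquad S_l=\eps\Lambda\quad(l\in[2,L]).
\]
In their notation, $s_l=m^{-c_l-1}$ for $l\in\{1,L+1\}$ and $s_l=m^{-c_l-2}$ otherwise, and $S_l$ corresponds to $c_l=\gamma_l(p)$.

\begin{definition}[IP-LLR]
Take $s_l(0)=\nu_lS_l$, and $s_l(t)=1$ for $t\ge t_0:=1$. By default $\nu_l=1$. Where we say so, the $\nu_l$ may be any deterministic sequences in $m$ with finite limits.
\end{definition}

\begin{definition}[IP with staggered large rates, IP-SLR]
At $t=0$, update only the output layer, with $s_{L+1}(0)=S_{L+1}$. At $t=1$, update only the layers $l\in[2,L]$, with $s_l(1)=S_l$. Take $s_l(t)=1$ for all layers when $t\ge t_0:=2$.
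\end{definition}

We say that the weights are \emph{bounded} at time $t$ if $\eps\|W^1\|_\op$, $\|W^l\|_\op$ for $l\in[2,L]$, and $\|v\|$ are almost surely bounded as $m\to\infty$.

\section{One Large Step Suffices Exactly When the Tangent is Not Odd}\label{se:one}

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}[Dichotomy for IP-LLR]\label{th:one}
In IP-LLR, $f_0(\xi)\to0$ and $f_1(\xi)$ converges to a finite constant $\fo_1(\xi)$, for every input $\xi$.
\begin{enumerate}[(i)]
\item Suppose that $\sigma_0$ is odd and $L\ge5$. Then, for every training routine and every choice of the $\nu_l$,
\[
f_t(\xi)\to0\quad\text{and}\quad\|h^l_t(\xi)\|\to0\qquad\text{for all }t\ge0,\ l\in[3,L]\text{ and }\xi .
\]
\item Suppose that $\sigma_0$ is not odd, and that $B_0$ is a single sample with $\partial_2\ell(y_0,0)\ne0$. If $K(\xi_0,\xi)\ne0$, then $\fo_1(\xi)\ne0$ for all small enough $\eta$. If $\sigma$ is homogeneous and non-negative, as ReLU is, then $\fo_1(\xi)\neq0$ for all $\xi$ and all $\eta$.
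\end{enumerate}
\end{theorem}

\begin{remark}\label{re:one}\
\begin{enumerate}[1.]
\item Part (ii) and Theorem~\ref{th:limit} contain Theorem~4.1 of \citet{hcg}. They extend its three conclusions to all non-negative homogeneous activations of degree $p>1$. With Proposition~\ref{pr:relu}, these conclusions also hold for ReLU when $L\ge3$.
\item The depth in (i) is sharp. If $L=4$ and the tangent is linear, there is a routine for which $\fo_1=0$ and $\fo_2\ne0$ (Appendix~\ref{ap:four}).
\item Part (i) covers any layerwise base rates and any smaller powers of $m$ in the first step. With a larger power in some layer, and a first sample as in (ii), the weights are unbounded at $t=1$ (Lemma~\ref{le:scale}).
\end{enumerate}
\end{remark}

The mechanism is as follows. After the large step on one sample, $W^l$ is close to a multiple of $D^l\otimes X^{l-1}$. For $l\ge2$ we have $X^l=\sigma_0(a^l)$ and $D^l=b^l\sigma_0'(a^l)$, where $a^l$ and $b^l$ are independent centered Gaussians. Layer $l$ thus outputs $\sigma(cD^l)$ for a scalar $c$, and layer $l+1$ reads only the number $\E[X^l\sigma(cD^l)]$. If $\sigma_0$ is odd, then $X^l$ is odd in $a^l$ and $D^l$ is even, so this number is zero. The forward pass stops at layer $2$, and similarly the backward pass stops at layer $L-1$. For $L\ge5$, no weight matrix receives both.

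\subsection{The Second Stationary Point Causes a Long Plateau}

The failure persists when the number of steps grows with the width.

\begin{proposition}[Length of the plateau]\label{pr:plateau}
Consider IP-LLR with any training routine and any choice of the $\nu_l$. Suppose that $\sigma'$ is bounded and Lipschitz, with $\sigma'(0)\ne0$. Let
\[
T_m=o(\log m)\ \text{ if }L\in\{5,6\},\qquad T_m=o\big(m^{\frac12\lfloor(L-5)/2\rfloor}\big)\ \text{ if }L\ge7.
\]
Then $\max_{t\le T_m}|f_t(\xi)|\to0$ in probability, for every $\xi$.
\end{proposition}

The proof shows that, at distance $r$ from the stationary point, both passes lose a factor $r$ every two layers.

These results are compatible with the experiments of \citet{hcg}. Those use $L=6$, $m=1024$, and first-step base rates calibrated up to a cap of $500$, which exceeds $\sqrt m$. Theorem~\ref{th:one} shows that for tanh, GeLU and ELU, no calibration independent of $m$ keeps $h^3_1$ of order one.

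\section{Two Large Steps Induce Learning for Every Activation}\label{se:two}

The obstruction comes from the independence of the first forward and backward passes. Moving the output layer first makes them correlated in all the intermediate layers at once.

\begin{theorem}[Non-trivial and stable learning of IP-SLR]\label{th:two}
Consider IP-SLR with any depth $L\ge2$. Then $f_0(\xi)\to0$, $f_1(\xi)\to0$, and $f_2(\xi)$ converges to a finite constant $\fo_2(\xi)$. The weights and the output are bounded at every time $t$.
\begin{enumerate}[(i)]
\item Suppose that $B_0=B_1$ is a single sample with $\partial_2\ell(y_0,0)\ne0$. If $K(\xi_0,\xi)\ne0$, then $\fo_2(\xi)\ne0$ for all small enough $\eta$.
\item Suppose that $\sigma$ is $C^1$, that $\sigma'(0)>0$, that $\sigma'\ne0$ almost everywhere, and that $\sigma'(z)+\sigma'(-z)\ge0$ for all $z$. Let $\eta$ and the batches be arbitrary. Put
\[
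R(\xi)=\To_1[K(\cdot,\xi)],\qquad\rho=\To_0[R],
\]
and assume $\rho\neq0$. Then $\fo_2=F\circ R$, where $F$ is odd and strictly monotone, and is increasing if $\rho>0$. Whenever $R(\xi)\ne0$, both $\|x^l_2(\xi)\|$ and $\|\delta^l_2(\xi)\|$ have positive finite limits for every $l\in[1,L]$.
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}[1.]
\item The conditions on $\sigma$ in (ii) hold for tanh and ELU, which have positive derivatives. They hold for GeLU and SiLU, for which $\sigma'(z)+\sigma'(-z)=1$.
\item If $B_0=B_1$, then $\rho$ is the squared norm of $R$ in the reproducing kernel Hilbert space of $K$. Hence $\rho>0$ unless $R$ is identically zero.
\item By \eqref{eq:sgd} and the last claim of (ii), the next step, on a sample with $R(\xi_2)\neq0$ and $\theta_2\ne0$, changes every layer by an amount of order one. This includes the first layer, which never receives a large learning rate.
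\item For an odd tangent and $L\ge5$, two steps with non-standard rates are therefore sufficient. One is not, if its rates are powers of $m$ that keep the weights bounded.
\end{enumerate}
\end{remark}

For a linear tangent, the key point is that the inner product of the rescaled forward and backward vectors is the same in every layer. The first step makes it non-zero in layer $L$, so it is non-zero everywhere. The matrices created by the second step then transmit the signal.

\section{The Limit Dynamics and Modified $\mu$P}\label{se:limit}

\subsection{The Infinite-Width Limit}

The large steps are governed by the \emph{tangent network}. This is the network \eqref{eq:fwd}--\eqref{eq:bwd} with hidden weights $U^1,\hW^2,\dots,\hW^L$, with activation $\sigma$ in the first layer and $\sigma_0$ in the others. We mark its vectors with a bar. Its output vector is
\[
\bar v=U^{L+1}\ \text{ for IP-LLR},\qquad\bar v=U^{L+1}+\To_0[\bar x^L]\ \text{ for IP-SLR},
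\]
where we set $\fo_t=0$ for $t<t_0$.

The Master Theorem (Theorem~\ref{th:master}) describes the coordinates of $\bar h^l,\bar x^l,\bar g^l,\bar\delta^l$ by random variables, which we call $a^l,X^l,G^l,D^l$. They depend on the input. The rows of $U^1$ are described by $\omega$, and the entries of $U^{L+1}$ by $b^L\sim\mathcal N(0,1)$.

\begin{definition}[Limit network]
The state consists of a random vector $A^1$, finite-rank operators $A^2,\dots,A^L$, and a random variable $V$. At time $t_0$,
\begin{equation}\label{eq:init}
A^1=\omega+\nu_1\To_0[D^1\xi],\qquad A^l=\nu_l\To_{t_0-1}[D^l\otimes X^{l-1}],\qquad V=b^L+\nu_{L+1}\To_0[X^L].
\end{equation}
For IP-LLR, $\nu_l$ stands here for its limit. For IP-SLR, $\nu_1=0$ and the other $\nu_l$ equal $1$. At time $t\ge t_0$, the passes are
\begin{align*}
H^1_t&=(A^1)^\top\xi,&X^l_t&=\sigma(H^l_t),&H^l_t&=A^lX^{l-1}_t,\qquad\fo_t(\xi)=\E[VX^L_t],\\
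G^L_t&=V,&D^l_t&=G^l_t\sigma'(H^l_t),&G^{l-1}_t&=(A^l)^*D^l_t .
\end{align*}
Step $t$ adds $\To_t[D^1_t\xi]$ to $A^1$, $\To_t[D^l_t\otimes X^{l-1}_t]$ to $A^l$, and $\To_t[X^L_t]$ to $V$. There is a \emph{tie} at time $t$ if $\Prob(H^l_t=0,\,G^l_t\ne0)>0$ for some layer and some input in $B_t$.
\end{definition}

In our notation, $\mu$P starts from $W^l=\hW^l$ for $l\in[2,L]$ and uses $s_l=1$ in all layers. Define $\mathrm{HPZ}_0$ as follows: take one $\mu$P step on the tangent network, subtract $\hW^l$ from each intermediate layer, and continue with activation $\sigma$ and $s_l=1$. For homogeneous $\sigma$, this is the model HPZ of \citet{hcg}.

\begin{theorem}[Limit dynamics]\label{th:limit}
Consider IP-SLR, or IP-LLR with any choice of the $\nu_l$. Fix a training routine, an input $\xi$ and a time $t\ge t_0$.
\begin{enumerate}[(i)]
\item The weights at time $t$ and the output $f_t(\xi)$ are bounded.
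\item Suppose that $\sigma$ is $C^1$, or that there is no tie at the times in $[t_0,t-1]$. Then $f_t(\xi)\to\fo_t(\xi)$, and the norms of $h^l_t,x^l_t$ converge to the $L^2$ norms of $H^l_t,X^l_t$. If $\sigma$ is $C^1$, the same holds for $\delta^l_t$ and $D^l_t$.
\item Under the hypothesis of (ii), the output of $\mathrm{HPZ}_0$ at time $t$ has the same limit as that of IP-LLR with $\nu_l=1$.
\end{enumerate}
\end{theorem}

The hypothesis of (ii) is empty at $t=t_0$, so Theorems~\ref{th:one} and~\ref{th:two} need no assumption about ties. Excluding mass at the kink is a known way to handle ReLU in $\mu$P \citep{bergna}. For IP-LLR, however, ReLU does put mass there, and this changes the limit.

\subsection{ReLU Networks Remember Their Initial Weights}

\begin{proposition}[The equivalence fails for ReLU]\label{pr:relu}
Let $\sigma=\mathrm{ReLU}$ and $L\ge3$. Let $B_0$ and $B_1$ be single samples, with $\theta_0\ne0$. For every $\xi$, the outputs of IP-LLR and HPZ at $t=2$ converge to finite constants, and
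\[
\lim_{m\to\infty}f_2^{\mathrm{IP\text{-}LLR}}(\xi)-\lim_{m\to\infty}f_2^{\mathrm{HPZ}}(\xi)=\frac{\arccos(\sqrt2/\pi)}{4\pi}\,\theta_1\,\tau(\xi),
\]
where $\tau(\xi)=\lim_m\ip{x^{L-1}_1(\xi_1)}{x^{L-1}_2(\xi)}>0$. The limits therefore differ whenever $\theta_1\neq0$.
\end{proposition}

Half of the neurons in layer $L$ receive no update from the large step. In HPZ their pre-activations become exactly zero. In IP-LLR they tend to zero, but their signs are set by the initial weights, and the derivative of ReLU depends only on the sign. Those with a positive sign, about $17.6\%$ of the layer, then receive an update of order one.

\section{Conclusion}

For deep integrable parameterizations, whether one large step starts learning is decided by the parity of the tangent of the activation. Staggering the same learning rates over two steps removes this dependence.

Several questions remain open. For activations with a kink, we have not identified the limit after a tie, apart from the step treated in Proposition~\ref{pr:relu}. We have only a lower bound on the length of the plateau, and we have not studied first steps that make the weights unbounded. The long-time behavior of the limit of IP-SLR, and its numerical performance, are also left for future work.

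\appendix
\section*{Appendix}

\section{Tensor Programs and Approximation Rules}

Let $\mathcal M=\{\hW^l,(\hW^l)^\top:l\in[2,L]\}$. A \emph{program vector} is obtained from $U^{L+1}$ and the columns of $U^1$ by finitely many operations of two kinds: multiplication by some $M\in\mathcal M$, and coordinatewise application of a polynomially bounded Borel function that does not depend on $m$.

\begin{theorem}[{\citealp[Theorem 2.10, Box 1 and Remark 2.12]{yang}}]\label{th:master}
For program vectors $z^1,\dots,z^k$ and a polynomially bounded Borel function $\psi$, almost surely
\[
\frac1m\sum_{j=1}^m\psi(z^1_j,\dots,z^k_j)\to\E\,\psi(Z^{z^1},\dots,Z^{z^k}).
\]
The variables of the initial vectors are $b^L$ and $\omega$, and coordinatewise functions act directly on the variables. For products, $Z^{Mz}=\hZ^{Mz}+\dot Z^{Mz}$, with the following two terms.
\begin{enumerate}[(a)]
\item For fixed $M$, the $\hZ^{Mz}$ are jointly Gaussian and centered, with $\E[\hZ^{Mz}\hZ^{Mz'}]=\E[Z^zZ^{z'}]$. The families for different $M\in\mathcal M$ are independent of each other and of $(b^L,\omega)$.
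\item If $M^\top y^1,\dots,M^\top y^n$ are the earlier products with $M^\top$, then $\dot Z^{Mz}=\sum_j(C^+\gamma)_jZ^{y^j}$. Here $C_{jk}=\E[Z^{y^j}Z^{y^k}]$, $C^+$ is the pseudo-inverse of $C$, and $\gamma_j=\E[\hZ^{M^\top y^j}Z^z]$.
\end{enumerate}
\end{theorem}

We also use the bound $\Prob(\|U^l\|_\op>3\sqrt m)\le2e^{-m/2}$ for $l\in[2,L]$ \citep[Corollary~5.35]{versh}. By the Borel--Cantelli lemma, almost surely $\|\hW^l\|_\op\le3$ for all large $m$.

Let $\mathcal Q=\{2\}$ in case (L), and let $\mathcal Q$ be the set of all real $q\geq2$ in case (H). We write $z\leadsto Z$ if there is a program vector $\bar z$ with $Z^{\bar z}=Z$ and $\|z-\bar z\|_q\to0$ for all $q\in\mathcal Q$. Each argument below uses one finite program, extended as needed.

\begin{lemma}[Approximation rules]\label{le:rules}
Let $g\leadsto G$, $h\leadsto H$ and $M\in\mathcal M$.
\begin{enumerate}[(a)]
\item $\ip gh\to\E[GH]$. If random scalars $c_m$ converge to a constant $c$, then $c_mg+h\leadsto cG+H$.
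\item $\eps Mh\leadsto0$.
\item $\sigma(h)\leadsto\sigma(H)$. If $\sigma$ is $C^1$ or $\Prob(H=0,G\ne0)=0$, then $g\odot\sigma'(h)\leadsto G\sigma'(H)$.
\item In case (L), $Mh\leadsto Z^{M\bar h}$. Also, for a deterministic sequence $\lambda\to0$, we have $\sigma_\lambda(h)\leadsto\sigma_0(H)$, and $g\odot\sigma'_\lambda(h)\leadsto G\sigma_0'(H)$ if $\Prob(H=0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Program vectors have bounded $\|\cdot\|_q$ norms by Theorem~\ref{th:master}, which gives (a). For (b), note that for $q\ge2$,
\[
\|\eps Mh\|_q\le m^{1/2-1/q}\|\eps Mh\|\le m^{-1/q}\|M\|_\op\|h\|\to0 .
\]
The first claim of (d) follows from $\|M(h-\bar h)\|\le\|M\|_\op\|h-\bar h\|$.

Each remaining claim has the form $\psi_m(z)\leadsto\psi(Z)$, with $z=(g,h)$ and $Z=(G,H)$. In each case $|\psi_m(u)|+|\psi(u)|\le C(1+|u|)^p$. Moreover, for almost every $u$ under the law of $Z$, we have $\psi_m(u_m)\to\psi(u)$ whenever $u_m\to u$. For (c), this uses that $(g,h)\mapsto g\sigma'(h)$ is continuous outside $\{h=0,\,g\neq0\}$. Put
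\[
e_n(u)=\sup\{|\psi_m(u')-\psi(u)|:\ m\ge n,\ |u'-u|<1/n\}.
\]
This function is Borel, since suprema and infima over open balls are semicontinuous in the center. It is polynomially bounded uniformly in $n$, and $e_n(Z)\to0$ almost surely. For $m\ge n$, coordinatewise,
\[
|\psi_m(z)-\psi(\bar z)|\le e_n(\bar z)+C(1+|\bar z|)^p\,\one_{|z-\bar z|\ge1/n}+C|z-\bar z|^p .
\]
Take the $\|\cdot\|_q$ norm, with $q\in\mathcal Q$. The last term tends to zero because $pq\in\mathcal Q$. The middle term tends to zero by the Cauchy--Schwarz and Markov inequalities. The first tends to $\|e_n(Z)\|_{L^q}$ by Theorem~\ref{th:master}. Now let $n\to\infty$ and use dominated convergence.
\end{proof}

\section{The Large Steps}

\begin{lemma}[Law of the tangent network]\label{le:law}
For each $l$, the variables $a^l(\xi)$ form a centered Gaussian family with positive variances, and $a^1(\xi)=\omega^\top\xi$. For $l\ge2$ we have $X^l=\sigma_0(a^l)$ and $D^l=G^l\sigma_0'(a^l)$. The same holds for $l=1$ with $\sigma$ in place of $\sigma_0$.
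\begin{enumerate}[(a)]
\item For IP-LLR, the variables $b^l(\xi):=G^l(\xi)$ form a centered Gaussian family with positive variances, independent of the family $a^l$.
\item For IP-SLR with $B_0=B_1$ a single sample, at that sample and for $l\in[2,L]$,
\[
G^l=b^l+C_l\theta_0X^l .
\]
Here $C_l>0$ does not depend on $\theta_0$, and $b^l$ is a centered Gaussian independent of $a^l$. Its variance is a positive continuous function of $\theta_0\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The forward passes use no transposes. Hence $a^l=\hZ^{\hW^l\bar x^{l-1}}$ for $l\geq2$, and its variance $\E[(X^{l-1})^2]$ is positive by induction.

Claims (a) and (b) hold for $l=L$, with $C_L=1$. Assume them for some $l\ge2$. Then $G^{l-1}=b^{l-1}+\dot Z$, where $b^{l-1}=\hZ^{(\hW^l)^\top\bar\delta^l}$ is independent of $a^{l-1}$ and has variance
\[
\E[(D^l)^2]\ge\E[(b^l)^2]\,\E[\sigma_0'(a^l)^2]>0 .
\]
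In case (a), $\E[a^l(\xi')D^l(\xi)]=0$ for all $\xi,\xi'$, so $\dot Z=0$. In case (b) there is one earlier product, and $z\sigma_0'(z)=p\sigma_0(z)$ gives
\[
\dot Z=\frac{\E[a^lD^l]}{\E[(a^l)^2]}\,X^{l-1}=\frac{p\,C_l\,\E[(X^l)^2]}{\E[(a^l)^2]}\,\theta_0X^{l-1}.
\]
The variance $\E[(D^l)^2]$ is continuous in $\theta_0$ by the induction hypothesis.
\end{proof}

Put $\lambda_1=1$ and $\lambda_l=\eps\lambda_{l-1}^p$, so that $\lambda_L^p=1/\Lambda$. For $t<t_0$, the hidden weights still have their initial values. At these times, we mark with a tilde the vectors of the network with hidden weights $U^1,\hW^2,\dots,\hW^L$, output vector $v(t)$, and activation $\sigma_{\lambda_l}$ in layer $l$.

\begin{lemma}[Rescaling]\label{le:scale}
For $t<t_0$ we have $f_t(\xi)\to0$ and
\begin{equation}\label{eq:scale}
S_1\delta^1=\tilde\delta^1,\qquad S_l\,\delta^l\otimes x^{l-1}=\tilde\delta^l\otimes\tilde x^{l-1}\quad(l\in[2,L]),\qquad S_{L+1}x^L=\tilde x^L .
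\end{equation}
Moreover $\tilde x^l\leadsto X^l$, and $\tilde\delta^l\leadsto D^l$ at time $t_0-1$.
\end{lemma}

\begin{proof}
Forward induction gives $h^l=\lambda_l\tilde h^l$ and $x^l=\lambda_l^p\tilde x^l$. Since $\sigma'(h^l)=\lambda_l^{p-1}\sigma'_{\lambda_l}(\tilde h^l)$, backward induction gives $g^l=\tilde g^l/(\Lambda\lambda_l^p)$ and $\delta^l=\tilde\delta^l/(\Lambda\lambda_l)$. This proves \eqref{eq:scale}.

In case (H), $\sigma_\lambda=\sigma_0$, so the tilde forward pass is that of the tangent network. In case (L), Lemma~\ref{le:rules}(d) gives $\tilde h^l\leadsto a^l$ and $\tilde x^l\leadsto X^l$ by induction. Hence $f_0=\ip{U^{L+1}}{\tilde x^L}/\Lambda\to0$, and the coefficients of $\Theta_0$ converge to those of $\To_0$. For IP-SLR it follows that $v(1)=U^{L+1}+\Theta_0[\tilde x^L]\leadsto Z^{\bar v}$ and that $f_1=\ip{v(1)}{\tilde x^L}/\Lambda\to0$.

For the backward pass in case (L), apply Lemma~\ref{le:rules}(c) and (d), noting that $a^l$ has no atom. In case (H), the backward pass is linear in the output vector. So $\tilde\delta^l-\bar\delta^l$ is a finite combination of program vectors whose coefficients tend to zero.
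\end{proof}

\section{Proof of the Limit Dynamics: Theorem~\ref{th:limit}}\label{ap:limit}

Say that the weights \emph{match} a state $(A^1,\dots,A^L,V)$ if $W^1\leadsto A^1$ column by column, $v\leadsto V$, and for $l\in[2,L]$,
\[
W^l=\eps\hW^l+\sum_{k=1}^nu_k\otimes u_k',\qquad A^l=\sum_{k=1}^nY_k\otimes Y_k',\qquad u_k\leadsto Y_k,\quad u_k'\leadsto Y_k',
\]
with $n$ independent of $m$. By Lemma~\ref{le:scale}, the weights at time $t_0$ match \eqref{eq:init}.

Suppose that the weights match the limit network at time $t$. By Lemma~\ref{le:rules}(a) and (b), $z\leadsto Z$ implies $W^lz\leadsto A^lZ$ and $(W^l)^\top z\leadsto(A^l)^*Z$. Together with (c), this gives $h^l_t\leadsto H^l_t$, $x^l_t\leadsto X^l_t$ and $f_t(\xi)\to\fo_t(\xi)$ for every input. Thus the coefficients of $\Theta_t$ converge to those of $\To_t$.

Backward induction with (c) gives $g^l_t\leadsto G^l_t$ and $\delta^l_t\leadsto D^l_t$. This holds for all inputs if $\sigma$ is $C^1$, and for the inputs in $B_t$ if there is no tie at time $t$. By \eqref{eq:sgd}, the weights then match at time $t+1$. This proves (ii).

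In case (H), $\sigma$ is $C^1$, so the weights match at all times and (i) follows. In case (L), $|\sigma(z)|\le C|z|$ and $|\sigma'|\le C$. Bounded weights then give bounded passes, outputs and updates, so (i) follows by induction from $t_0$.

For (iii), the initial output of $\mathrm{HPZ}_0$ is $\ip{U^{L+1}}{\bar x^L}\to\E[b^LX^L]=0$. Its weights at $t=1$ therefore match \eqref{eq:init}, except that the terms $\eps\hW^l$ are absent. The induction above applies without these terms as well. \qed

\section{Proof of the Dichotomy: Theorem~\ref{th:one}}

The convergence of $f_0$ and $f_1$ follows from Lemma~\ref{le:scale} and Theorem~\ref{th:limit}.

\subsection{Odd Tangents}

If $\sigma_0$ is odd, then $\sigma$ is $C^1$, so Theorem~\ref{th:limit}(ii) applies at all times. For $l\in[2,L]$, regard $(a^l,b^l)$ as a family indexed by $B_0$. By Lemma~\ref{le:law}(a), its law is invariant under $(a^l,b^l)\mapsto(-a^l,b^l)$. Functions that are even under this map are therefore orthogonal to those that are odd. Each $X^l(\xi)$ is odd and each $D^l(\xi)$ is even.

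Consider any input at $t=1$. The variable $H^2_1$ is a combination of the $D^2(\xi)$, so $X^2_1=\sigma(H^2_1)$ is even. Hence $H^3_1=A^3X^2_1=0$, and
\[
H^l_1=X^l_1=0\quad\text{for }l\ge3,\qquad\fo_1=0 .
\]
The variable $G^{L-1}_1=(A^L)^*D^L_1$ is a combination of the $X^{L-1}(\xi)$. Since $L-1\geq3$, we have $D^{L-1}_1=\sigma'(0)G^{L-1}_1$, which is odd. Hence $G^{L-2}_1=(A^{L-1})^*D^{L-1}_1=0$, and
\[
D^l_1=0\quad\text{for }l\le L-2 .
\]
Since $L\ge5$, every $l\in[2,L]$ satisfies $l\le L-2$ or $l-1\ge3$. So $D^l_1\otimes X^{l-1}_1=0$. Also $D^1_1=0$ and $X^L_1=0$. All updates vanish, whatever the batch, and the state of the limit network never changes. At $t=0$ we have $\|h^l_0\|=\lambda_l\|\tilde h^l\|\to0$ for $l\geq2$. This proves (i).

\subsection{Tangents That Are Not Odd}\label{ap:notodd}

The parameter $\mu$ in the next lemma is zero for IP-LLR. It will be needed for IP-SLR.

\begin{lemma}\label{le:gauss}
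Suppose that $\sigma_0$ is not odd. Let $a,b$ be independent non-degenerate centered Gaussians, and put $X=\sigma_0(a)$, $G=b+\mu X$ and $D=G\sigma_0'(a)$. There are $P>0$ and $Q\ge0$, with $Q=0$ exactly when $\sigma_0$ is even, such that for $\mu=0$,
\begin{equation}\label{eq:PQ}
\E[X\sigma_0(cD)]=P|c|^p,\qquad\E[G\sigma_0(cD)]=Q\sgn(c)|c|^p .
\end{equation}
As $(c,\mu)\to0$,
\begin{align}
\E[X\sigma(cD)]&=|c|^p\,(P+o(1)),\label{eq:asP}\\
\E[G\sigma(cD)]&=\begin{cases}|c|^p\,(Q\sgn(c)+o(1))&\text{if }Q>0,\\ \mu\,|c|^p\,((p+1)P+o(1))&\text{if }Q=0.\end{cases}\label{eq:asQ}
\end{align}
These expansions remain valid if the variance of $b$ varies and tends to a positive limit, with $P$ and $Q$ computed at that limit.
\end{lemma}

\begin{proof}
Write $z^{[r]}=\sgn(z)|z|^r$, an odd increasing function of $z$. Then $\sigma_0(z)=\frac{\alpha+\beta}2|z|^p+\frac{\alpha-\beta}2z^{[p]}$. By the symmetry of $b$, \eqref{eq:PQ} holds with
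\[
P=\tfrac{\alpha+\beta}2\,\E|b|^p\;\E\big[\sigma_0(a)|\sigma_0'(a)|^p\big],\qquad Q=\tfrac{\alpha-\beta}2\,\E|b|^{p+1}\;\E\big[\sigma_0'(a)^{[p]}\big].
\]
Split the expectations according to the sign of $a$. This shows that $P$ is a positive multiple of $(\alpha+\beta)(\alpha^{[p+1]}+\beta^{[p+1]})$, which is positive because $\alpha\ne-\beta$. Likewise $Q$ is a positive multiple of $(\alpha-\beta)(\alpha^{[p]}-\beta^{[p]})$.

As $\lambda\to0$, we have $\sigma_\lambda(z)\to\sigma_0(z)$ and $z\sigma'_\lambda(z)\to p\sigma_0(z)$ locally uniformly, and both are bounded by $C|z|^p$. Dominated convergence gives \eqref{eq:asP} and the first line of \eqref{eq:asQ}.

Now let $\sigma_0$ be even. For $\mu=0$, the map $(a,b)\mapsto(-a,-b)$ preserves $D$ and changes the sign of $G$, so $\E[G\sigma(cD)]=0$. Moreover,
\[
\partial_\mu\E[G\sigma(cD)]=\E\big[X\big(\sigma(cD)+cD\sigma'(cD)\big)\big]=|c|^p\,((p+1)P+o(1)).
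\]
Integrating in $\mu$ gives the second line. To let the variance vary, write $b$ as a multiple of a fixed standard Gaussian; the same arguments apply.
\end{proof}

We now prove (ii). Variables of the tangent network are evaluated at $\xi_0$ unless an argument is shown. At $t=1$ and input $\xi$, put $k_l=\E[X^lX^l_1]$ and $c_l=\theta_0k_{l-1}$. Then
\begin{equation}\label{eq:chain1}
\begin{gathered}
H^1_1=a^1(\xi)+\theta_0(\xi_0^\top\xi)\,b^1\sigma'(a^1),\qquad H^l_1=c_lD^l\quad(l\in[2,L]),\\
\fo_1(\xi)=\E[b^L\sigma(c_LD^L)]+\theta_0k_L .
\end{gathered}
\end{equation}
As $\eta\to0$, we have $k_1\to K(\xi_0,\xi)\ne0$. By induction and \eqref{eq:asP}, for $l\ge2$ the numbers $c_l$ and $k_l$ tend to zero and are non-zero for small $\eta$. Take $Q$ for layer $L$. If $Q>0$, then $\fo_1(\xi)=|c_L|^p(Q\sgn(c_L)+o(1))$, which is non-zero for small $\eta$. If $Q=0$, the first term of $\fo_1(\xi)$ vanishes and $\fo_1(\xi)=\theta_0k_L\ne0$.

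Finally, let $\sigma$ be homogeneous and non-negative, with $\eta$ and $\xi$ arbitrary. On the event $\{\sigma(a^1)>0\}$ we have $\sigma'(a^1)\ne0$. On this event, the law of $H^1_1$ given $a^1$ is a non-degenerate Gaussian. Indeed, if $\xi_0^\top\xi\neq0$ it contains the independent term $b^1$, and otherwise $a^1(\xi)$ is independent of $a^1$. Hence $k_1>0$, and \eqref{eq:PQ} gives $k_l>0$ for all $l$. Therefore $\fo_1(\xi)=Q\sgn(\theta_0)|c_L|^p+\theta_0k_L\ne0$. \qed

\subsection{Four Hidden Layers}\label{ap:four}

We prove the second point of Remark~\ref{re:one}. Let $L=4$ and $\sigma_0(z)=\kappa z$. Use the same sample, with $\theta_0\neq0$, at $t=0$ and $t=1$, and evaluate the network at $\xi_0$. The parity argument gives $X^3_1=X^4_1=0$ and $D^1_1=D^2_1=0$. So $\fo_1=0$, $\theta_1=\theta_0$, and only $A^3$ is updated at $t=1$.

We have $D^4=\kappa b^4$ and $D^4_1=\kappa(b^4+\theta_0X^4)$, so $D^3_1=\theta_0\kappa^3X^3$. It follows that $H^3_2=cX^3$, $H^4_2=c'b^4$ and $\fo_2(\xi_0)=\E[b^4\sigma(c'b^4)]$, where
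\[
c=\theta_0^2\kappa^3\,\E[\sigma(\theta_0k_1D^2)^2],\qquad c'=\theta_0\kappa\,\E[X^3\sigma(cX^3)].
\]
As $\eta\to0$, $k_1\to K(\xi_0,\xi_0)>0$. For a non-degenerate centered Gaussian $Z$, we have $\E[Z\sigma(sZ)]\sim\kappa s\,\E[Z^2]$ as $s\to0$. Hence $c$, $c'$ and $\fo_2(\xi_0)$ are non-zero for small $\eta$. \qed

\section{Proof of the Plateau Bound: Proposition~\ref{pr:plateau}}

Here $\sigma_0(z)=\kappa z$. For $l\ge2$, the vector $d^l:=\bar\delta^l=\kappa\bar g^l$ does not depend on the input and is a function of $U^{l+1},\dots,U^{L+1}$ only. Put
\[
z^l=\Theta_0[\bar x^l],\qquad P^l=\nu_l\,d^l\otimes z^{l-1}.
\]
We write $O_\Prob$ for bounds in probability.

\paragraph{Estimates at $t=1$.}
For $l\geq2$, each of $\tilde h^l$, $\bar x^l$ and $\bar g^l$ is either $U^{L+1}$ or the product of a matrix in $\mathcal M$ with an independent vector of bounded norm. Given that vector, its coordinates are i.i.d.\ Gaussian. So all these vectors have $\|\cdot\|_4$ norm $O_\Prob(1)$.

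Since $\sigma'$ is Lipschitz and $\lambda_l\le\eps$ for $l\geq2$,
\begin{align*}
\|\tilde x^l-\bar x^l\|&\le C\|\tilde h^l-\bar h^l\|+C\eps\|\tilde h^l\|_4^2,\\
\|\tilde\delta^l-\bar\delta^l\|&\le C\|\tilde g^l-\bar g^l\|+C\eps\|\bar g^l\|_4\|\tilde h^l\|_4 .
\end{align*}
We have $\tilde x^1=\bar x^1$ and $\tilde g^L=\bar g^L$, so these differences are $O_\Prob(\eps)$ by induction. With \eqref{eq:scale}, we get for $l\in[2,L]$
\begin{equation}\label{eq:close}
\|W^l(1)-P^l\|_\op=O_\Prob(\eps),\qquad\|z^l\odot d^l\|=O_\Prob(1).
\end{equation}

Next, fix $l\ge2$ and an input, and let $\psi(c)=\ip{\bar x^l}{d^l\odot\sigma'(cd^l)}$. Given all the $U^k$ with $k\ne l$, the vector $d^l$ is fixed and $\bar x^l$ has i.i.d.\ $\mathcal N(0,\kappa^2\|\bar x^{l-1}\|^2)$ coordinates. The conditional means of $|\psi(0)|$ and $|\psi'(c)|$ are therefore at most $C\eps\|\bar x^{l-1}\|(\|d^l\|+\|d^l\|_4^2)$, for almost every $c$. Also $\sup_{|c|\le c_*}|\psi(c)|\le|\psi(0)|+\int_{-c_*}^{c_*}|\psi'|$. Summing over $B_0$, we obtain for every fixed $c_*$
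\begin{equation}\label{eq:orth}
\sup_{|c|\le c_*}\big|\ip{z^l\odot d^l}{\sigma'(cd^l)}\big|=O_\Prob(\eps).
\end{equation}

\paragraph{Both passes lose a factor every two layers.}
For $t\ge1$, define
\[
r_t=\eps+\eps\|W^1(t)-W^1(1)\|_\op+\sum_{l=2}^L\|W^l(t)-P^l\|_\op+\|v(t)-v(1)\| .
\]
Fix $\zeta>0$. We work on an event of probability at least $1-\zeta$, with constants $C$ that depend on $\zeta$ but not on $m$ or $t$. We first require that \eqref{eq:close} hold, and that $\|z^l\|$, $\|d^l\|$ and the norms of the weights at $t=1$ be at most $C$. Then $r_1\le C\eps$.

As long as $r:=r_t\le1$, the weights, the passes on $\xi$ and on the training set, and the coefficients of $\Theta_t$ are bounded by constants. In particular $c_l:=\nu_l\ip{z^{l-1}}{x^{l-1}}$ satisfies $|c_l|\le c_*$ for a constant $c_*$. We also require \eqref{eq:orth} for this $c_*$. We drop the index $t$.

Let $l\in[2,L-1]$. We have $\|h^l-c_ld^l\|\le r\|x^{l-1}\|$. Integrating \eqref{eq:orth} gives $|\ip{z^l}{\sigma(c_ld^l)}|\le C\eps|c_l|$. Hence $|\ip{z^l}{x^l}|\le Cr\|x^{l-1}\|$, and
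\[
\|x^{l+1}\|\le C|\ip{z^l}{x^l}|+Cr\|x^l\|\le Cr\|x^{l-1}\| .
\]
Similarly $\|g^l-e_lz^l\|\le r\|\delta^{l+1}\|$, where $e_l=\nu_{l+1}\ip{d^{l+1}}{\delta^{l+1}}$. By \eqref{eq:close}, \eqref{eq:orth} and the Lipschitz property of $\sigma'$, we have $|\ip{z^l\odot d^l}{\sigma'(h^l)}|\le Cr$. Hence $|\ip{d^l}{\delta^l}|\le Cr\|\delta^{l+1}\|$, and
\[
\|\delta^{l-1}\|\le C|\ip{d^l}{\delta^l}|+Cr\|\delta^l\|\le Cr\|\delta^{l+1}\| .
\]
It follows that $\|x^l\|\le Cr^{\lfloor(l-1)/2\rfloor}$ and $\|\delta^l\|\le Cr^{\lfloor(L-l)/2\rfloor}$ for all $l\in[1,L]$.

\paragraph{Growth of $r_t$.}
Let $k=\lfloor(L-1)/2\rfloor$. Since $\lfloor(L-l)/2\rfloor+\lfloor(l-2)/2\rfloor\ge k-1$, the updates \eqref{eq:sgd} give
\[
r_{t+1}\le r_t+Cr_t^{k-1}\qquad\text{and}\qquad|f_t(\xi)|\le Cr_t^k\qquad\text{whenever }r_t\le1 .
\]
If $k=2$, induction gives $r_t\le C\eps(1+C)^t\le m^{-1/2+o(1)}$ for $t\le T_m$. If $k\ge3$, induction gives $r_t\le2r_1$ as long as $Ct(2r_1)^{k-1}\le r_1$. For large $m$ this covers all $t\le T_m$, because $T_m=o(\eps^{-(k-2)})$. In both cases $\max_{1\le t\le T_m}|f_t(\xi)|$ is bounded on our event by a sequence tending to zero. Since $f_0(\xi)\to0$ and $\zeta$ is arbitrary, the proof is complete. \qed

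\section{Proof of the Non-Triviality of IP-SLR: Theorem~\ref{th:two}}

The claims on convergence and boundedness follow from Lemma~\ref{le:scale} and Theorem~\ref{th:limit}. Put $Y^l=\To_1[X^l]$ for $l<L$, and $Y^L=V=G^L$. At $t=2$ we have $A^l=D^l\otimes Y^{l-1}$ for $l\in[2,L]$. In (i) this holds because there is one sample. In (ii) it holds because the tangent is linear, so that $D^l$ does not depend on the input.

Let $\Phi_l(c)=\E[Y^l\sigma(cD^l)]$ and $k_l=\E[Y^lX^l_2]$. The forward pass at $\xi$ is
\begin{equation}\label{eq:chain2}
k_1=R(\xi),\qquad H^l_2=k_{l-1}D^l,\quad k_l=\Phi_l(k_{l-1})\quad(l\in[2,L]),\qquad\fo_2(\xi)=k_L .
\end{equation}

\paragraph{Linear tangents.}
Let $\sigma_0(z)=\kappa z$ and $\rho\neq0$. For $l\ge2$, Theorem~\ref{th:master} shows that $Y^l$ and $D^l=\kappa G^l$ are linear combinations of $b^L$ and of variables $\hZ$. They are thus jointly Gaussian and centered. At finite width we have the exact identity
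\[
\ip{\bar x^l}{\bar g^l}=\ip{\bar x^l}{\kappa(\hW^{l+1})^\top\bar g^{l+1}}=\ip{\bar x^{l+1}}{\bar g^{l+1}} .
\]
Moreover $\E[X^L(\xi)X^L(\xi')]=\kappa^{2(L-1)}K(\xi,\xi')$ and $\E[X^L(\xi)b^L]=0$. Therefore
\[
\E[Y^lD^l]=\kappa\,\E\big[\To_1[X^L]\,V\big]=\kappa^{2L-1}\rho\quad(l\in[2,L-1]),\qquad\E[Y^LD^L]=\kappa\,\E[V^2].
\]
All these numbers are non-zero. Conditioning $Y^l$ on $D^l$ gives
\begin{equation}\label{eq:reg}
\Phi_l(c)=\gamma_l\,\E[D^l\sigma(cD^l)],\qquad\gamma_l=\frac{\E[Y^lD^l]}{\E[(D^l)^2]}\ne0 .
\end{equation}

\paragraph{Proof of (ii).}
By \eqref{eq:reg} and the symmetry of $D^l$, the function $\Phi_l$ is odd and
\[
\frac{\Phi_l'(c)}{\gamma_l}=\frac12\,\E\Big[(D^l)^2\big(\sigma'(cD^l)+\sigma'(-cD^l)\big)\Big]>0 .
\]
The inequality is strict because $\sigma'>0$ near zero. So $F=\Phi_L\circ\dots\circ\Phi_2$ is odd and strictly monotone, and it is increasing if $\rho>0$.

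Suppose that $R(\xi)\ne0$. Then every $k_l$ is non-zero, so $X^l_2\neq0$ and $Y^l\neq0$ in $L^2$. Backward induction gives
\[
G^l_2=Y^l\prod_{j=l+1}^L\Phi_j'(k_{j-1})\ne0 .
\]
Each $H^l_2$ is a non-degenerate Gaussian, so $\sigma'(H^l_2)\ne0$ almost surely. Hence $D^l_2\ne0$, and Theorem~\ref{th:limit}(ii) gives the claim on the norms.

\paragraph{Proof of (i).}
Here $\theta_1=\theta_0\neq0$, $Y^l=\theta_0X^l$ for $l<L$, and $k_1=\theta_0K(\xi_0,\xi)\ne0$. By Lemma~\ref{le:law}(b), the moments of $D^l$ and $Y^l$ stay bounded as $\eta\to0$, so every $k_l$ tends to zero. By \eqref{eq:chain2}, it suffices to show that $\Phi_l(c)\ne0$ when $c\ne0$ and both $c$ and $\eta$ are small. There are three cases.

If $\sigma_0$ is not odd, apply Lemma~\ref{le:gauss} with $\mu=C_l\theta_0\neq0$. Use \eqref{eq:asP} for $l<L$ and \eqref{eq:asQ} for $l=L$.

If $\sigma_0$ is linear, then $\rho=\theta_0^2K(\xi_0,\xi_0)>0$. Apply \eqref{eq:reg} together with $\E[D^l\sigma(cD^l)]=(\kappa+o(1))\,c\,\E[(D^l)^2]$.

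In the remaining case, $\sigma(z)=\alpha z^{[p]}$ with $p>1$. Then
\[
\sigma(cD^l)=c^{[p]}\,|\alpha|\,|\sigma'(a^l)|^p\,(G^l)^{[p]} .
\]
Since $Y^L=G^L$, this gives $\Phi_L(c)\ne0$. For $l<L$, the map $s\mapsto\E[(b^l+s)^{[p]}]$ is odd and strictly increasing. So $\E[(G^l)^{[p]}\mid a^l]$ has the sign of $C_l\theta_0X^l$, which is the sign of $Y^l$. Hence $\Phi_l(c)\ne0$. \qed

\section{Proof of the Gap for ReLU: Proposition~\ref{pr:relu}}

Variables of the tangent network are evaluated at $\xi_0$, those of time $1$ at $\xi_1$, and those of time $2$ at $\xi$. By Appendix~\ref{ap:limit}, both models match the same state at $t=1$. By \eqref{eq:chain1}, $H^l_1=\theta_0k_{l-1}b^l\one_{a^l>0}$ for $l\geq2$, with $k_{l-1}>0$. Together with the last paragraph of Appendix~\ref{ap:notodd}, this shows that for every $l\in[1,L]$,
\begin{equation}\label{eq:notie}
H^l_1\ne0\quad\text{almost surely on }\{a^l>0\}.
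\end{equation}

\paragraph{The last hidden layer at $t=1$.}
Split $\delta^L_1=v(1)\odot\sigma'(h^L_1)$ according to the sign of $\bar h^L$. By \eqref{eq:notie} and Lemma~\ref{le:rules}(c), the part where $\bar h^L>0$ has limit $V\sigma'(H^L_1)\one_{a^L>0}$ in both models.

The rows of $W^L$ where $\bar h^L\le0$ were not changed by the first update. In HPZ they are zero, and so is the corresponding part of $\delta^L_1$. In IP-LLR they are rows of $\eps\hW^L$, and that part is exactly
\[
U^{L+1}\odot\one_{\bar h^L\le0}\odot\sigma'(\hW^Lx^{L-1}_1).
\]
By Lemma~\ref{le:rules}(d) and Theorem~\ref{th:master}, $\hW^Lx^{L-1}_1\leadsto\Gamma+\mu D^L$ for some constant $\mu$. Here $(a^L,\Gamma)$ is a centered Gaussian pair, independent of $b^L$, with the same second moments as $(X^{L-1},X^{L-1}_1)$. Since $L-1\geq2$, the latter pair is distributed, up to positive factors, as $(\sigma(a),\sigma(b)\one_{a>0})$ for independent standard Gaussians $a,b$. The correlation of $a^L$ and $\Gamma$ is therefore
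\[
\frac{1/(2\pi)}{\sqrt{(1/2)(1/4)}}=\frac{\sqrt2}\pi,\qquad\text{so that}\qquad\Prob(a^L\le0<\Gamma)=\frac{\arccos(\sqrt2/\pi)}{2\pi}.
\]
On $\{a^L\le0\}$ we have $D^L=0$, and $\Gamma\ne0$ almost surely. By Lemma~\ref{le:rules}(c), $\delta^L_1$ has a limit in both models, and the limit in IP-LLR contains the extra term $b^L\one_{a^L\le0<\Gamma}$.

\paragraph{The other layers.}
The extra term is orthogonal to $D^L$. By backward induction, for $l<L$ the limit of $g^l_1$ is the same multiple of $X^l=\sigma(a^l)$ in both models. It vanishes on $\{a^l\le0\}$, so \eqref{eq:notie} allows us to apply Lemma~\ref{le:rules}(c) at each layer. Thus $\delta^l_1\leadsto D^l_1$, with the same limit in both models, and $|D^l_1|\le C\sigma(a^l)$.

The weights of both models at $t=2$ therefore match states that differ only in $A^L$. In particular both outputs converge, and $\tau(\xi)=\E[X^{L-1}_1X^{L-1}_2]$ is the same in both.

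\paragraph{The gap.}
On $\{a^L>0\}$, the two variables $H^L_2$ agree. On $\{a^L\le0\}$, the output weight is still $b^L$. There, $H^L_2$ equals $0$ in HPZ and $\theta_1\tau(\xi)b^L\one_{\Gamma>0}$ in IP-LLR. Since $\E[b^L\sigma(cb^L)]=c/2$ for every $c\in\R$, the difference of the outputs is $\frac12\theta_1\tau(\xi)\,\Prob(a^L\le0<\Gamma)$, as claimed.

\paragraph{Positivity of $\tau$.}
We show by induction that $\rho_l:=\E[X^lX^l_2]>0$ for $l\le L-1$. On $\{a^l>0\}$ we have $|H^l_2-N_l|\le Ca^l$, where
\[
N_1=a^1(\xi)+\theta_0(\xi_0^\top\xi)\,b^1,\qquad N_l=\theta_0\rho_{l-1}b^l\quad(l\ge2).
\]
The Gaussian pair $(a^l,N_l)$ is non-degenerate. For $l=1$ this was shown in Appendix~\ref{ap:notodd}, and for $l\ge2$ it follows from $\rho_{l-1}>0$. So the event $\{0<Ca^l<N_l\}$ has positive probability. On it, $X^l>0$ and $X^l_2>0$, which gives $\rho_l>0$. For $l=L-1\ge2$, this event also implies $\theta_0b^l>0$, and hence $X^l_1>0$. Therefore $\tau(\xi)>0$. \qed

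\end{document}
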